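# Local linear estimation for censored ergodic functional data: optimal rates and the geometry of the covariate space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density of a right-censored response at the current value of a stationary ergodic covariate, which lies in a separable infinite-dimensional Banach space $E$. The density has Hölder smoothness $\beta>1$ in the covariate, the response depends on the past only through the current covariate, and censoring is independent. The marginal small ball probabilities obey a lower bound $\phi$ of exponential type. Let $h_n$ be the kernel rate, defined by $n\phi(h_n)=1$. We prove that the minimax rate is $h_n^{\min(\beta,2)}$ if $E$ is superreflexive, as for independent data, and $h_n$ otherwise. Some estimator has risk $o(h_n)$ for every fixed process if and only if the dual of $E$ is separable. For bounded nondecreasing curves in the uniform norm, a local linear estimator attains $h_n^{\min(\beta,2)}$ under arithmetic strong mixing, whereas no estimator attains $o(h_n)$ for all ergodic processes. Under an additional smoothness and shape condition, the same results hold for the conditional mode.

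*AMS Subject Classification:* 62G07, 62G20, 62R10, 62N02; Secondary: 46B20.

*Key words and phrases:* Ergodic data, functional covariate, censoring, local linear fitting, conditional density, conditional mode, minimax rate, superreflexivity.

## 1. Introduction and Motivations

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a strictly stationary ergodic process. The covariate $X_t$ belongs to a separable infinite-dimensional real Banach space $E$, and the lifetime $Y_t\ge0$ has conditional density $f(\cdot|X_t)$. The lifetimes are censored by i.i.d. variables $C_t\ge 0$ with distribution function $G=1-\bar G$. Thus one observes
$$X_t,\qquad T_t=\min(Y_t,C_t),\qquad \delta_t=\mathbb 1_{\{Y_t\le C_t\}},\qquad t=1,\dots,n.$$
Given the next curve $X_{n+1}$, we wish to estimate $f(\cdot|X_{n+1})$ and its mode.

Suppose that balls of radius $h$ have probability about $\phi(h)$, with $\phi$ exponentially small. For independent data and a Lipschitz model, kernel estimators converge at the rate $h_n$ defined by $n\phi(h_n)=1$; see Ferraty and Vieu [14], and [8, 22] for lower bounds. For instance, $\phi(h)=\exp(-h^{-a})$ gives $h_n=(\log n)^{-1/a}$. The purpose of a local linear fit is to improve on $h_n$ when the model is smoother.

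Rouane, Ayad, Laksaci and Rahmani [25], following [1], study the local linear estimator of [2] for censored ergodic data. Their bias bound is that of a kernel estimator. Also, as in Laïb and Louani [21] and the recent paper [9], ergodicity is accompanied by conditions on the small ball probabilities given the past. This leaves a basic question: **does the gain of local linear smoothing survive when the data are merely ergodic?**

We answer it for every $E$. Let $\beta>1$ be the smoothness in the covariate and put $s=\min(\beta,2)$. Under the hypotheses (H.1)–(H.4) of Section 3, there are three cases.

| Space $E$ | Examples | Minimax rate | $o(h_n)$ for every fixed process |
|---|---|---|---|
| superreflexive | Hilbert spaces; $L^p$, $W^{k,p}$ with $1<p<\infty$ | $h_n^{s}$ | possible |
| not superreflexive, $E^*$ separable | $c_0$ | $h_n$ | possible |
| $E^*$ not separable | $C[0,1]$, $L^1$ | $h_n$ | impossible |

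In the first case, stationarity alone gives the optimal rate for independent data. For $\beta\ge2$ this is the square of the kernel rate, and higher-degree fits cannot improve it. The loss in the last case can be caused by dependence alone. For bounded nondecreasing curves in $C[0,1]$, the rate $h_n^s$ is attained under arithmetic strong mixing of any order, but $o(h_n)$ is not attainable under ergodicity. So ergodicity cannot in general replace mixing.

The closest positive results known to us concern independent data at a fixed point of a Hilbert space. Berlinet, Elamine and Mas [4] obtain a bias of order $h^2$ for covariates with independent coordinates, and ask about minimax optimality. Ferraty and Nagy [13] obtain a bias $o(h)$ by projection. Jirak, Kneip, Meister and Pahl [18] reach polynomial rates for supersmooth functions under further conditions on the design. For mixing data, strong consistency rates are given in [23].

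Several tools come from sequential prediction: nets built online [19, 20], multiplicative weights [7], candidates indexed by lists of corrections [3], and averaging over window lengths [16]. The role of uniform smoothness in online linear prediction is established in [26]. Dawid and Tewari [10] relate online learning to learning from general nonstationary processes, and infinite trees are used for individual lower bounds in [6]. Our lower bounds need stationary ergodic processes with prescribed small ball probabilities.

The lower bounds concern the worst covariate law satisfying the small ball bound, and particular laws may allow faster rates. Our estimator is explicit but not computationally efficient.

Section 2 constructs the estimator. Section 3 gives the hypotheses and the theorems, with the application to the mode. The lemmas are proved in the Appendix.

## 2. Local Linear Estimator Construction

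We estimate $f(y|x)$ for $y\in[0,1]$. The construction uses a bandwidth $h$, an integer $m\ge2$ and a bound $L$. Put $N=\lfloor n/2\rfloor$ and, for $k=1,\dots,m$,
$$y_k=k/m,\qquad J_k=m\,\mathbb 1_{(y_k,\,y_k+1/m]}.$$
On $\mathbb R^m$, let $|\cdot|$ be the $\ell_\rho$ norm with $\rho=2+\log m$. Then $\|v\|_\infty\le|v|\le e\|v\|_\infty$. The gradient $\nabla(v)$ of $|v|^2/2$ satisfies
$$\langle\nabla(v),v\rangle=|v|^2,\qquad |\langle\nabla(v),z\rangle|\le|v||z|.$$

We first describe a *run*. It takes a pilot block of observations, numbered $1-N,\dots,0$. For $t=1,\dots,N$, it then computes a forecast $\widehat F_t$ of $(f(y_k|X_t))_{k\le m}$ from $X_t$ and the earlier observations.

**Censoring.** Let $\bar G_N$ be the Kaplan–Meier estimator of $\bar G$ from the pilot block. Put $\widehat G=\max(\bar G_N,1/L)$ and
$$Z_t=\big(\delta_tJ_k(T_t)/\widehat G(T_t)\big)_{k\le m}.$$

**Cells.** The curve $X_t$ is assigned to the oldest centre within distance $h$. If there is none, $X_t$ becomes a new centre. Let $c_t$ be the centre of $X_t$. A cell is the set of times assigned to one centre.

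**Local linear candidates.** A *slope rule* gives at each time $t$ a functional $\theta_t\in E^*$, computed from the pilot block and $X_1,\dots,X_t$. A candidate $a$ consists of an intercept $\alpha\in\{iL/m:|i|\le2m\}$ and a slope rule. Its forecast is
$$g_t^a=\alpha+\theta_t(X_t-c_t),\quad\text{truncated to }[-L,L].$$
Let $\mathcal A$ be the set of candidates. We use one of four finite families of slope rules.

**(S0)** For any $E$, the single rule $\theta_t=0$.

**(S1)** Let $E$ be superreflexive, that is, let it have an equivalent uniformly convex norm. By Pisier [24], it has an equivalent norm with modulus of smoothness of power type $p\in(1,2]$. The $p$-th power $\Phi$ of this norm is continuously differentiable [11, Ch. IV], and for some $K$,
$$\Phi(x)\ge\|x\|^p/K,\qquad \Phi(x+z)\le\Phi(x)+\Phi'(x)(z)+K\|z\|^p.\tag{1}$$
A rule is a list of at most $m$ pairs $(i,\sigma)\in\{1,\dots,N\}\times\{-1,1\}$, with repetitions allowed. It gives
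$$\theta_t=\Phi'\Big(m^{-1/p}\sum_{(i,\sigma):\,i\le t}\sigma\,\frac{X_i-c_i}{h}\Big).$$

**(S2)** Let $E^*$ be separable, with a dense sequence $\vartheta_1=0,\vartheta_2,\dots$. The rules are $\theta_t=\vartheta_i$ for $i\le m$.

**(S3)** Let $E=C[0,1]$, and let the covariates lie in the set $W$ of continuous nondecreasing maps from $[0,1]$ to $[0,1]$. Let $\widehat M$ be the mean curve of the pilot block and put $R=m^4$. For $0\le i\le R$, let $u_i$ be the first point where $\widehat M$ reaches $\widehat M(0)+i/R$, or $u_i=0$ if there is none. The rules are
$$\theta_t(x)=\sum_i b_ix(u_i),\qquad b_i\in\{jL/R^2:|j|\le R^2\}.$$

In all four cases, $\log|\mathcal A|=O(m^4\log n)$ when $m\le n$.

**Weights.** For $\mathbf a\in\mathcal A^m$, write $g_t^{\mathbf a}=(g_t^{a_k})_{k\le m}$. Each cell carries weights on $\mathcal A^m$, uniform when the cell is created. At time $t$, using the weights $w$ of the current cell, set
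$$\widehat F_t=\arg\min_{v\in\mathbb R^m}\sum_{\mathbf a}w(\mathbf a)\,|g_t^{\mathbf a}-v|^2.\tag{2}$$
The minimizer is unique and lies in $[-L,L]^m$. After observing $Z_t$, multiply $w(\mathbf a)$ by $1+\eta\xi_t^{\mathbf a}$, where
$$\xi_t^{\mathbf a}=\langle\nabla(g_t^{\mathbf a}-\widehat F_t),\,Z_t-\widehat F_t\rangle,\qquad \eta=\frac1{8\Lambda^2},\qquad\Lambda=6Lm^2.$$
We have $|\eta\xi_t^{\mathbf a}|\le1/8$. The first-order condition in (2) gives $\sum_{\mathbf a}w(\mathbf a)\xi_t^{\mathbf a}=0$. Hence the weights remain a probability vector.

**The estimator.** For each $j=1,\dots,N$, shift the sample so that $X_{n+1}$ has number $j$, and compute $\widehat F_j$. Average these $N$ vectors. The estimate $\widehat f_n(y)$ is the coordinate of this average at a grid point nearest to $y$.

## 3. Asymptotic Theory

Fix $\beta>1$, $\gamma,\kappa\in(0,1]$ and $L\ge50$, and recall that $s=\min(\beta,2)$. Write $\beta=l+\alpha'$, with $l$ an integer and $0<\alpha'\le1$. Let $\Sigma(\beta,L)$ consist of the functions on $E$ that are bounded by $L$, together with their first $l$ Fréchet derivatives, and whose $l$-th derivative is $\alpha'$-Hölder with constant $L$. Such a function $g$ satisfies
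$$\|Dg(x)-Dg(c)\|\le L\|x-c\|^{s-1},\qquad |g(x)-g(c)-Dg(c)(x-c)|\le L\|x-c\|^s.\tag{3}$$

Fix also $\phi=e^{-\psi}$, where $\psi:(0,1]\to(0,\infty)$ is continuous and strictly decreasing, and $\psi(h/A)\ge2\psi(h)$ for some $A>1$. This is what we mean by exponential type. For large real $u$, define $h_u$ by $u\phi(h_u)=1$. Then $h_u\le Ah_{u^2}$. Iterating, we get for every $c>0$
$$h_{n^c}=O(h_n),\qquad n^{-c}=o(h_n^2).\tag{4}$$

Put $\phi_x(h)=\mathbb P(\|X_0-x\|\le h)$. Our hypotheses are the following.

**(H.1)** The process $(X_t,Y_t)$ is stationary and ergodic. Given $X_t$ and $(X_i,Y_i)_{i<t}$, the variable $Y_t$ has density $f(\cdot|X_t)$.

**(H.2)** The sequence $(C_t)$ is independent of this process, $G$ is continuous, $\bar G(2)\ge1/L$, and $\int_2^\infty f(y|x)\,dy\ge1/L$ for all $x$.

**(H.3)** For $y,y'\in[0,2]$, we have $f(y|\cdot)\in\Sigma(\beta,L)$ and $\sup_x|f(y|x)-f(y'|x)|\le L|y-y'|^\gamma$.

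**(H.4)** For $0<h\le1$, we have $\mathbb P\big(\phi_{X_0}(h)<\phi(h)\big)\le\phi(h)^\kappa$.

Let $\mathcal P$ be the class of laws satisfying (H.1)–(H.4). An estimator $\widetilde f_n$ is any measurable function of the observations and $X_{n+1}$. Its risk is
$$\mathcal R_n(\widetilde f_n,P)=\Big(\mathbb E_P\sup_{0\le y\le1}|\widetilde f_n(y)-f(y|X_{n+1})|^2\Big)^{1/2}.$$
The letters $c,C$ denote positive constants that do not depend on $n$ or $P$, and $n$ is large. Our estimator uses
$$h=2h_{\sqrt n},\qquad m=\lceil n^\varepsilon\rceil,\qquad\text{with a fixed }0<\varepsilon\le\kappa/20.$$
It does not need to know $\beta$ or $\gamma$.

### Remarks on the hypotheses

Hypothesis (H.1) allows future covariates to depend on past responses. Our upper bounds use stationarity but not ergodicity.

Hypothesis (H.4) involves only the marginal law. It covers a centred Gaussian covariate with $-\log\mathbb P(\|X_0\|\le r)\le\psi_0(r)$, on taking $\psi(h)=5\psi_0(h/2)$ and $\kappa=1/5$. Indeed, by Borell's inequality [5], with probability at least $1-e^{-\psi_0(r)}$ the point $X_0$ is within $r$ of a vector of squared Cameron–Martin norm at most $8\psi_0(r)$. The ball of radius $r$ around that vector has mass at least $e^{-5\psi_0(r)}$.

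By comparison, [25, (H.1)] asks for deterministic bounds on $\mathbb P(\|X_i-x\|<r\mid X_1,Y_1,\dots,X_{i-1},Y_{i-1})$ whose averages tend to the marginal probability. By stationarity, the essential supremum of this conditional probability is nondecreasing in $i$. It therefore cannot exceed the marginal probability. So that condition forces $\|X_i-x\|$ to be independent of the past.

For independent data, $\mathcal R_n$ is the usual integrated risk. At a point $x$ fixed in advance, ergodicity gives no uniform rate. To see this, take a symmetric Markov chain on $\{0,x\}$, with $x\ne0$ small, that switches with probability $1/(4n)$. With probability at least $1/3$, the sample never visits $x$.

### 3.1. The minimax rate

**Theorem 1.** *For the class $\mathcal P$ defined by* (H.1)–(H.4),
$$\inf_{\widetilde f_n}\sup_{P\in\mathcal P}\mathcal R_n(\widetilde f_n,P)\asymp\begin{cases}h_n^{\min(\beta,2)}&\text{if $E$ is superreflexive},\\ h_n&\text{otherwise}.\end{cases}$$
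*The rates are attained by $\widehat f_n$ with* (S1) *and* (S0) *respectively. In the first case, the minimax rate over the i.i.d. members of $\mathcal P$ is the same.*

***Proof of Theorem 1.*** Define the approximation error of a run by
$$e_n^2=\frac1N\,\mathbb E\sum_{\text{cells}}\ \min_{\mathbf a\in\mathcal A^m}\sum_{t\in\text{cell}}\max_k|g_t^{a_k}-f(y_k|X_t)|^2.$$
The theorem follows from (4) and the next three lemmas. □

**Lemma 1.** *Under* (H.1)–(H.4), *with any of* (S0)–(S3), *we have $\mathcal R_n(\widehat f_n,P)^2\le C(e_n^2+n^{-c})$.*

**Lemma 2.** *Under* (H.3), *we have $e_n\le Ch_n$ with* (S0). *If $E$ is superreflexive, then $e_n\le Ch_n^s$ with* (S1).

**Lemma 3.** (i) *For every $E$, the minimax risk over the i.i.d. members of $\mathcal P$ is at least $ch_n^s$.*

(ii) *If $E$ is not superreflexive, the minimax risk over $\mathcal P$ is at least $ch_n$.*

### 3.2. Convergence for a fixed process

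The least favourable process in Theorem 1 may change with $n$. When the process is fixed, a different property of $E$ decides the matter.

**Theorem 2.** *Let $\mathcal P$ be defined by* (H.1)–(H.4).

(i) *If $E^*$ is separable, then $\widehat f_n$ with* (S2) *satisfies $\mathcal R_n(\widehat f_n,P)=o(h_n)$ for every $P\in\mathcal P$.*

(ii) *If $E^*$ is not separable, then for every sequence of estimators there is $P\in\mathcal P$ with*
$$\limsup_{n\to\infty}\mathcal R_n(\widetilde f_n,P)/h_n\ge c.\tag{5}$$

***Proof of Theorem 2.*** Let $B$ and $B^*$ be the closed unit balls of $E$ and $E^*$. For a binary sequence $\omega$, let $\omega|j$ be the word formed by its first $j$ terms.

A *tree* consists of vectors $x_\sigma\in B$ and numbers $b_\sigma$, indexed by finite binary words, together with a weak\* continuous map $\omega\mapsto\theta_\omega$ from $\{0,1\}^{\mathbb N}$ to $B^*$. These must satisfy
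$$b_{\sigma1}-b_{\sigma0}\ge\tfrac12,\qquad|\theta_\omega(x_{\omega|j})-b_{\omega|(j+1)}|\le2^{-j}\quad(j\ge0).\tag{6}$$
Part (i) follows from Lemmas 1 and 4, and part (ii) from Lemmas 5 and 6. □

**Lemma 4.** *With* (S2), *we have $e_n=o(h_n)$ for every $P\in\mathcal P$.*

**Lemma 5.** *If $E^*$ is not separable, a tree exists.*

**Lemma 6.** *Given a tree and a sequence of estimators, some $P\in\mathcal P$ satisfies* (5). *Under $P$, the covariates lie in the closed convex hull of $0$ and the $x_\sigma$, and $f(\cdot|x)$ depends on $x$ only through one functional $\theta_\omega(x)$.*

### 3.3. Ergodicity versus mixing

Let $E=C[0,1]$, and let $\mathcal P_W$ consist of the members of $\mathcal P$ with $X_0\in W$ almost surely. Distribution functions and normalized growth curves are covariates of this kind.

**Theorem 3.** (i) *Let $0<\nu<1$, and use* (S3) *with $\varepsilon\le\min(\kappa,\nu)/20$. Then $\mathcal R_n(\widehat f_n,P)\le Ch_n^{\min(\beta,2)}$ for every $P\in\mathcal P_W$ whose covariates have strong mixing coefficients $\alpha(k)\le Lk^{-\nu}$.*

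(ii) *For every sequence of estimators, some $P\in\mathcal P_W$ satisfies* (5). *This law can be chosen so that $f(\cdot|x)$ depends only on the value of $x$ at a single point.*

For example, take $\phi(h)=\exp(-h^{-a})$ and $\beta=2$. The rate $(\log n)^{-2/a}$ is then attained under mixing, while $(\log n)^{-1/a}$ cannot be improved under ergodicity.

***Proof of Theorem 3.*** Part (i) follows from Lemma 1, (4) and Lemma 7 below.

For (ii), let $\theta_\omega$ be evaluation at the point $\sum_j2\omega_j3^{-j}$ of the Cantor set. Consider the gap between the Cantor intervals coded by $\sigma0$ and $\sigma1$. Let $x_\sigma\in W$ equal $0$ to the left of this gap and $1$ to its right. Then $\theta_\omega(x_{\omega|j})=\omega_{j+1}$, so we have a tree. The set $W$ is closed and convex and contains $0$, so Lemma 6 gives the result. □

**Lemma 7.** *Under the conditions of Theorem 3*(i), *we have $e_n\le Ch_n^s$.*

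### 3.4. Application to conditional mode

We add the following hypothesis.

**(H.5)** The derivative $f'=\partial f/\partial y$ exists on $[0,2]$ and also satisfies (H.3). Each $f(\cdot|x)$ has a mode $\Theta(x)\in[0,1]$, with $f'(\Theta(x)|x)=0$ and $|f'(y|x)|\ge|y-\Theta(x)|/L$ for $y\in[0,1]$.

In Section 2, replace $J_k$ by
$$m^2\big(\mathbb 1_{(y_k+1/m,\,y_k+2/m]}-\mathbb 1_{(y_k,\,y_k+1/m]}\big).$$
This gives an estimator $\widehat f_n'$ of $f'(\cdot|X_{n+1})$. Let $\widehat\Theta_n$ be a grid point minimizing $|\widehat f'_n|$.

**Theorem 4.** *Add* (H.5) *to the definition of $\mathcal P$. Then Theorems 1, 2 and 3 hold for estimators of the mode, with risk $(\mathbb E|\widetilde\Theta_n-\Theta(X_{n+1})|^2)^{1/2}$ and with $\widehat\Theta_n$ in place of $\widehat f_n$.*

***Proof of Theorem 4.*** The integral of $f(\cdot|x)$ against the new $J_k$ is an average of $f'(\cdot|x)$ over $[y_k,y_k+2/m]$. The proof of Lemma 1 uses only this approximation property and the bounds $|J_k|\le m^2$ and $\int|J_k|\le2m$. Lemmas 2, 4 and 7 use the target only through (H.3). Hence the upper bounds hold for
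$$\mathcal E_n=\sup_{y\in[0,1]}|\widehat f_n'(y)-f'(y|X_{n+1})|.$$
Comparing $\widehat\Theta_n$ with a grid point nearest to the mode gives
$$|\widehat\Theta_n-\Theta(X_{n+1})|\le L\,|f'(\widehat\Theta_n|X_{n+1})|\le L(2\mathcal E_n+Lm^{-\gamma}).$$
The lower bounds are proved for the density and the mode together in Sections 4.3 and 4.6. □

## 4. Appendix

### 4.1. Proof of Lemma 1

*Step 1: the Kaplan–Meier estimator.* Put $\Delta=\sup_{u\le2}|\widehat G(u)-\bar G(u)|$. Let $V(u)$ be the number of pilot observations with $T_t\ge u$.

Given the process $(X_t,Y_t)$, the $C_t$ are i.i.d. and are censored at fixed times. The martingale representation of the Kaplan–Meier estimator [15, §3.2] therefore applies. On $\{V(2)>0\}$, for $u\le2$,
$$\frac{\bar G_N(u)}{\bar G(u)}-1=-\int_0^u\frac{\bar G_N(v-)}{\bar G(v)}\,\frac{\mathbb 1_{\{V(v)>0\}}}{V(v)}\,d\mathcal M(v),$$
where $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle=V\,dG/\bar G$. Truncation at $1/L$ only reduces the error. Doob's inequality and (H.2) thus give $\mathbb E\Delta^2\le C\,\mathbb E(1+V(2))^{-1}$.

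Each event $\{T_t\ge2\}$ has probability at least $L^{-2}$ given the past. So $V(2)$ stochastically dominates a binomial variable with parameters $N$ and $L^{-2}$. Hence $\mathbb E\Delta^2\le C/N$.

Let $\mathcal G_t$ be generated by $X_t$ and $(X_i,Y_i,C_i)_{i<t}$. Put $\mu_t=\mathbb E(Z_t|\mathcal G_t)$ and $F(x)=(f(y_k|x))_k$. The $k$-th coordinate of $\mu_t$ is $\int J_k\,f(\cdot|X_t)\,\bar G/\widehat G$. Therefore
$$|\mu_t-F(X_t)|\le C(m^{-\gamma}+m\Delta).\tag{7}$$

*Step 2: the number $Q$ of cells.* The balls of radius $h/2$ around the centres are disjoint, and $\phi(h/2)=n^{-1/2}$. At most $\sqrt n$ of these balls have mass at least $n^{-1/2}$. By (H.4), the expected number of other centres is at most $Nn^{-\kappa/2}$. Thus
$$\mathbb EQ\le2n^{1-\kappa/2}.\tag{8}$$

*Step 3: one cell.* Put
$$d_t^{\mathbf a}=|g_t^{\mathbf a}-\widehat F_t|,\qquad \zeta_t^{\mathbf a}=\mathbb E(\xi_t^{\mathbf a}|\mathcal G_t)-\tfrac14(d_t^{\mathbf a})^2.$$
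We have $|\xi_t^{\mathbf a}|\le\Lambda d_t^{\mathbf a}$, and $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$. It follows that
$$\mathbb E\big[(1+\eta\xi_t^{\mathbf a})^{-1}\,\big|\,\mathcal G_t\big]\le1-\eta\zeta_t^{\mathbf a}\le e^{-\eta\zeta_t^{\mathbf a}}.$$

Consider the $\ell$-th cell, on the event that it is created, and let $\tau$ be its creation time. Membership of $t$ in this cell is $\mathcal G_t$-measurable. Hence
$$\Pi^{\mathbf a}=\prod_{t\in\text{cell}}\frac{e^{\eta\zeta_t^{\mathbf a}}}{1+\eta\xi_t^{\mathbf a}}\qquad\text{satisfies}\qquad\mathbb E(\Pi^{\mathbf a}|\mathcal G_\tau)\le1.$$
The product of the denominators is the ratio of the final weight to the initial weight, so it is at most $|\mathcal A|^m$. Therefore
$$\exp\Big(\eta\max_{\mathbf a}\sum_{t\in\text{cell}}\zeta_t^{\mathbf a}\Big)\le|\mathcal A|^m\sum_{\mathbf a}\Pi^{\mathbf a}.$$
Jensen's inequality now gives
$$\mathbb E\Big(\max_{\mathbf a}\sum_{t\in\text{cell}}\zeta_t^{\mathbf a}\,\Big|\,\mathcal G_\tau\Big)\le\frac{2m\log|\mathcal A|}{\eta}.\tag{9}$$

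Write $d=d_t^{\mathbf a}$ and $r=|g_t^{\mathbf a}-\mu_t|$. Then $\mathbb E(\xi_t^{\mathbf a}|\mathcal G_t)\ge d^2-dr$, so $\zeta_t^{\mathbf a}\ge d^2/2-r^2$. Consequently, for every $\mathbf a$,
$$|\widehat F_t-\mu_t|^2\le2d^2+2r^2\le4\zeta_t^{\mathbf a}+6|g_t^{\mathbf a}-\mu_t|^2.\tag{10}$$

*Step 4: conclusion.* In each cell, apply (10) with the candidate that attains the minimum in $e_n$. This candidate may depend on the whole run, because (9) bounds the maximum over $\mathbf a$. Summing over cells and using (7)–(9), we get
$$\frac1N\sum_{t=1}^N\mathbb E|\widehat F_t-F(X_t)|^2\le C\Big(e_n^2+m^{-2\gamma}+\frac{m^2}{n}+m^5\log|\mathcal A|\;n^{-\kappa/2}\Big).$$
The last three terms are $O(n^{-c})$, since $m^9=O(n^{9\kappa/20})$.

By stationarity, the $j$-th vector averaged in $\widehat f_n$ has the same error distribution as $\widehat F_j$. Convexity therefore bounds the mean squared error of the average by the left-hand side. Passing from the grid to $[0,1]$ adds at most $Lm^{-\gamma}$ to the error. □

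### 4.2. Proof of Lemma 2

Fix a cell with centre $c$ and an index $k$. Choose the intercept nearest to $f(y_k|c)$. With (S0), the error is at most $Lh+L/m$.

For (S1), put $\theta=Df(y_k|c)$ and $\Psi=\Phi-\theta$. By (1), we have $\Psi\ge-K_1$, where $K_1$ depends only on $K$, $p$ and $L$. Let $\epsilon=(K+K_1)m^{1/p-1}$.

Start from $z=0$ and go through the times $t$ of the cell in order, writing $v_t=(X_t-c)/h\in B$. As long as $\sigma(\theta-\Phi'(z))(v_t)>\epsilon$ for some sign $\sigma$, append $(t,\sigma)$ to the list and replace $z$ by $z+m^{-1/p}\sigma v_t$.

By (1), each such step decreases $\Psi(z)$ by more than
$$\epsilon m^{-1/p}-K/m=K_1/m.$$
Since $\Psi(0)=0$, there are fewer than $m$ steps in all. The list is thus a rule in (S1), and it satisfies $|(\theta-\theta_t)(X_t-c)|\le\epsilon h$ throughout the cell. By (3), the error is at most $Lh^s+L/m+\epsilon h$. We conclude with (4). □

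### 4.3. Proof of Lemma 3

*A family of densities.* For $|v|\le1$ and $0\le y\le4$, put
$$p_v(y)=\frac14+\frac1{100}\Big\{\frac{43}{12}-\Big(y-\frac12\Big)^2+v(y-2)\Big\}.$$
This is a probability density, bounded below by $1/8$, with mode $(1+v)/2$. The total variation distance between $p_v$ and $p_{v'}$ is at most $|v-v'|$.

If $v(\cdot)\in\Sigma(\beta,1)$, then $f(\cdot|x)=p_{v(x)}$ meets the conditions on $f$ in (H.2), (H.3) and (H.5). Both $p_v(0)$ and the mode are affine in $v$, with slopes $-1/50$ and $1/2$. It therefore suffices to bound from below the error in estimating $v(X_{n+1})$. We fix any admissible $G$ and allow the estimator to see the uncensored responses.

Let $\chi$ be smooth and compactly supported, with $\chi(u)=u$ on $[-1,1]$. For a small constant $c_0\le1$, all the functions
$$v_\theta=c_0\,\chi\circ\theta,\qquad\theta\in B^*,$$
belong to $\Sigma(\beta,1)$.

Put $D=2n$ and $r=h_D/2$, so that $r\ge ch_n$. Any law on $rB$ that is a uniform mixture of $D$ point masses satisfies (H.4). Indeed, $\phi_{X_0}(h')=1$ for $h'\ge h_D$, and $\phi_{X_0}(h')\ge1/D\ge\phi(h')$ otherwise.

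*Part* (i). Dvoretzky's theorem [12] gives a linear map $U:\ell_2^D\to E^*$ with $\|z\|_2\le\|Uz\|\le2\|z\|_2$. Its adjoint, restricted to $E$, is a map $S:E\to\ell_2^D$ of norm at most $2$. Since $\sup_{x\in B}\langle Sx,z\rangle\ge\|z\|_2$, the set $S(B)$ contains the open unit ball. Choose $x_j\in B$ such that $Sx_j$ is half the $j$-th basis vector. Let the $X_t$ be i.i.d. and uniform on $\{rx_j:j\le D\}$.

Let $\chi_1$ be smooth and compactly supported, with $\chi_1=1$ on $[0,1]$. For $\omega\in\{-1,1\}^D$, put
$$q_\omega(z)=\chi_1(\|z\|_2^2)\sum_j\omega_jz_j^2.$$
Its derivatives of each order are bounded independently of $D$ and $\omega$. Take
$$v(x)=c_0r^\beta q_\omega(Sx/r)\quad\text{if }\beta\le2,\qquad v(x)=c_0q_\omega(Sx)\quad\text{if }\beta>2.$$
After decreasing $c_0$, we have $v\in\Sigma(\beta,1)$. In both cases $v(rx_j)=c_0r^s\omega_j/4$.

Choose $\omega$ uniformly at random. With probability at least $1/2$, the point $X_{n+1}$ has not appeared in the sample. The sign of $v(X_{n+1})$ is then independent of the data. The average squared error is thus at least $cr^{2s}$.

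*Part* (ii). By James's theorem [17], if $E$ is not superreflexive, then for every $I$ there are $x_1,\dots,x_I\in B$ and $\theta_1,\dots,\theta_I\in B^*$ with $\theta_i(x_j)=\frac12\mathbb 1_{\{j\le i\}}$.

Take $I=2^D$ and index these objects by $\{0,1\}^D$ in lexicographic order. For a word $\sigma$ of length less than $D$, let $x_\sigma$ be the vector with index $\sigma10\cdots0$. Then
$$\theta_\omega(x_{\omega|j})=\omega_{j+1}/2,\qquad 0\le j<D.$$

Call a *$D$-clock* the stationary Markov chain $(U_t)$ on $\{0,\dots,D-1\}$ that advances by one modulo $D$ with probability $1-D^{-2}$, and otherwise stays. It is irreducible and aperiodic, with uniform marginal law. With probability at least $1/3$,
$$U_t=U_1+t-1\quad\text{for all }1\le t\le n+1.\tag{11}$$

Put $X_t=rx_{\omega|U_t}$ and $v=v_{\theta_\omega}$. Generate the responses from independent uniform variables by the quantile transform. The resulting law belongs to $\mathcal P$.

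Choose $\omega$ uniformly at random. Condition on a clock path satisfying (11), with $U_{n+1}=j$. The law of the observations and of $X_{n+1}$ then depends only on $\omega|j$, whereas $v(X_{n+1})=c_0r\omega_{j+1}/2$. The average squared error is therefore at least $(c_0r/4)^2/3$. □

### 4.4. Proof of Lemma 4

Put
$$\varrho_m(x)=\sup_{y\in[0,1]}\ \min_{i\le m}\|Df(y|x)-\vartheta_i\|\le L.$$
By (3) and (H.3), for every $r>0$,
$$\|Df(y|x)-Df(y'|x)\|\le2L\big(|y-y'|^\gamma+r^s\big)/r.$$
Hence $y\mapsto Df(y|x)$ is norm continuous and has compact range. It follows that $\varrho_m(x)\to0$ for every $x$, and so $\mathbb E\varrho_m(X_0)^2\to0$.

In a cell with centre $c$, choose the intercept nearest to $f(y_k|c)$ and the slope nearest to $Df(y_k|c)$. Since $\varrho_m(c)\le\varrho_m(X_t)+Lh^{s-1}$ for $t$ in the cell,
$$e_n^2\le C\big(h^{2s}+m^{-2}+h^2\,\mathbb E\varrho_m(X_0)^2\big)=o(h_n^2).\qquad□$$

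### 4.5. Proof of Lemma 5

This is a simple form of Stegall's construction [27]. By Riesz's lemma, $B^*$ contains an uncountable set $\Gamma$ whose points are at mutual distances greater than $1/2$. The weak\* topology on $B^*$ is compact and metrizable; fix a metric for it. After removing countably many points, we may assume that $\Gamma$ has no weak\* isolated point.

Start with $O_\emptyset=B^*$. Given a relatively weak\* open set $O_\sigma$ meeting $\Gamma$, choose distinct $\theta^0,\theta^1\in\Gamma\cap O_\sigma$. Choose $x_\sigma\in B$ with $\theta^1(x_\sigma)-\theta^0(x_\sigma)>1/2$, and put $b_{\sigma i}=\theta^i(x_\sigma)$ for $i=0,1$.

Let $O_{\sigma i}$ be an open neighbourhood of $\theta^i$ with closure in $O_\sigma$ and diameter at most $2^{-|\sigma|}$, on which $|\theta(x_\sigma)-b_{\sigma i}|\le2^{-|\sigma|}$. Define $\theta_\omega$ as the unique point of $\bigcap_jO_{\omega|j}$. The map $\omega\mapsto\theta_\omega$ is weak\* continuous and satisfies (6). □

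### 4.6. Proof of Lemma 6

The process will superpose one search through the tree at each of infinitely many scales. Each covariate reveals its position in all these searches. We therefore make the searches independent, so that a finer scale does not disclose the path at a coarser one.

*Step 1: the scales.* Let $w_1,w_2,\dots$ list every finite binary word infinitely often. We choose inductively integers $n_k$ and words $\sigma_k$ extending $w_k$. Write $D_k=2n_k$ and $r_k=h_{n_k^2}/4$, so that $r_k\ge h_{n_k}/(4A)$.

Take $n_k\ge12$ so large that
$$D_1\cdots D_k\le n_k^2,\qquad 24n_k^{-2}\le r_k\le\tfrac12,\qquad r_k\le\min\big(r_{k-1}/2,\;n_{k-1}^{-2}\big),$$
the last condition being omitted for $k=1$. Then take $\sigma_k$ so long that $2^{-|\sigma_k|}\le n_k^{-2}$ and
$$|\theta_\omega(x_\sigma)-\theta_{\omega'}(x_\sigma)|\le n_k^{-2}\tag{12}$$
whenever $\omega,\omega'$ extend $\sigma_k$ and $|\sigma|<|\sigma_i|+D_i$ for some $i<k$. This is possible by uniform continuity, since only finitely many $x_\sigma$ are involved.

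*Step 2: the processes.* Let $\pi=(\pi_k)$ be a sequence of words $\pi_k\in\{0,1\}^{D_k}$. Let $U^k$ be independent $D_k$-clocks, and put
$$X_t=\sum_kr_k\,x_{\sigma_k(\pi_k|U_t^k)},$$
where juxtaposition of words denotes concatenation. Since $\sum_k r_k\le1$, we have $X_t\in B$.

Set $k_1=1$. Let $k_{i+1}$ be the first $k>k_i$ such that $\sigma_k$ extends $\sigma_{k_i}\pi_{k_i}$; it exists by the choice of $(w_k)$. The words $\sigma_{k_i}\pi_{k_i}$ increase to an infinite sequence $\omega=\omega(\pi)$. Note that the event $\{k_i=k\}$ depends only on $\pi_1,\dots,\pi_{k-1}$.

Take $v=v_{\theta_\omega}$, generate the responses as in Section 4.3, and call the resulting law $P_\pi$. It is a factor of a product of systems that are mixing in the sense of ergodic theory. Hence it is ergodic.

To check (H.4), fix the values of the clocks. An independent copy has the same first $k$ clock values with probability at least $n_k^{-2}$. The two covariates are then within $4r_{k+1}$ of each other. So for $4r_{k+1}\le h'<4r_k$,
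$$\phi_{X_0}(h')\ge n_k^{-2}=\phi(4r_k)\ge\phi(h').$$
For $h'\ge4r_1$, we have $\phi_{X_0}(h')=1$. Thus $P_\pi\in\mathcal P$.

*Step 3: one scale.* Let all the bits of $\pi$ be independent and fair. Given estimators $\widetilde v_n$ of $v(X_{n+1})$, put
$$H_k(\pi)=P_\pi\big(|\widetilde v_{n_k}-v(X_{n_k+1})|\ge c_0r_k/8\big).$$

Fix $\pi_1,\dots,\pi_{k-1}$ such that $k=k_i$, and write $n=n_k$. Condition on all the clocks, with $U^k$ satisfying (11) and $U^k_{n+1}=j$. Condition also on all bits of $\pi$ except bit $j+1$ of $\pi_k$.

The two values of this bit give the same covariates $X_1,\dots,X_{n+1}$. They give sequences $\omega^0$ and $\omega^1$ extending $\sigma_k(\pi_k|j)0$ and $\sigma_k(\pi_k|j)1$. For $t\le n+1$, split $(\theta_{\omega^1}-\theta_{\omega^0})(X_t)$ according to scale.

- The scales before $k$ contribute at most $n^{-2}$ in absolute value, by (12).
- The scales after $k$ contribute at most $4r_{k+1}\le4n^{-2}$ in absolute value.
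- By (6), scale $k$ contributes at most $n^{-2}$ in absolute value if $t\le n$, and at least $r_k/2-n^{-2}$ if $t=n+1$.

The two laws of $(Y_1,\dots,Y_n)$ are therefore within total variation distance $6/n\le1/2$. The two values of $v(X_{n+1})$ differ by at least $c_0r_k/4$. So the two conditional error probabilities have average at least $1/4$. Since (11) has probability at least $1/3$,
$$\mathbb E\big(H_k\mid\pi_1,\dots,\pi_{k-1}\big)\ge\tfrac1{12}\quad\text{on }\{k_i=k\}.$$

*Step 4: conclusion.* Summing over $k$ gives $\mathbb EH_{k_i}\ge1/12$ for every $i$. As $0\le H_k\le1$, the reverse Fatou lemma gives $\mathbb E\limsup_iH_{k_i}\ge1/12$. Hence some $\pi$ satisfies $\limsup_kH_k(\pi)\ge1/12$. Since $r_k\ge h_{n_k}/(4A)$, the law $P_\pi$ satisfies (5). □

### 4.7. Proof of Lemma 7

*Step 1: the grid.* Put $M(u)=\mathbb EX_0(u)$. The covariance inequality for bounded mixing variables gives $\operatorname{Var}\widehat M(u)\le Cn^{-\nu}$.

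Choose $2R+1$ points, including $0$ and $1$, between which $M$ increases by at most $1/(2R)$. By Chebyshev's inequality at these points and monotonicity, the event $\Omega=\{\|\widehat M-M\|\le1/R\}$ satisfies
$$\mathbb P(\Omega^c)\le CR^3n^{-\nu}\le Cn^{-2\nu/5}.$$

Let $\bar u$ be the largest of the points $u_i$ not exceeding $u$. Then $\widehat M(u)-\widehat M(\bar u)\le1/R$. On $\Omega$, it follows that $\bar u\ge u^-$, where
$$u^-=\min\{u':M(u')\ge M(u)-3/R\}$$
is deterministic. Hence, on $\Omega$,
$$0\le X_t(u)-X_t(\bar u)\le X_t(u)-X_t(u^-),\tag{13}$$
and the last difference has mean at most $3/R$.

*Step 2: finitely many derivatives.* Put $h'=2h_m$, which is $O(h_n)$ by (4). Let $\mathcal X=\{x:\phi_x(h'/2)\ge1/m\}$. By (H.4), we have $\mathbb P(X_t\notin\mathcal X)\le m^{-\kappa}$.

A maximal subset $\{z_i\}$ of $\mathcal X$ with mutual distances greater than $h'$ has at most $m$ points. Every point of $\mathcal X$ is within $h'$ of one of them. The derivatives $\lambda_{ik}=Df(y_k|z_i)$ are signed measures of total variation at most $L$. Define
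$$\Xi_t=\sum_{i,k}\int\big(X_t(u)-X_t(u^-)\big)\,|\lambda_{ik}|(du).$$
Then $\mathbb E\Xi_t\le3Lm^2/R=3Lm^{-2}$.

*Step 3: the candidate.* Consider a cell with centre $c$ that contains some $X_t\in\mathcal X$. Choose $z_i$ within $h+h'$ of $c$. Write $\lambda=\lambda_{ik}$ and $\bar\lambda(x)=\int x(\bar u)\,\lambda(du)$. By (3), throughout the cell,
$$f(y_k|X_t)=\big\{f(y_k|c)-(\lambda-\bar\lambda)(c)\big\}+\bar\lambda(X_t-c)+(\lambda-\bar\lambda)(X_t)+O(h_n^s).$$

The term in braces lies in $[-2L,2L]$. Rounding it, and rounding the coefficients of $\bar\lambda$, gives a candidate in (S3) at a cost $O(1/m)$. On $\Omega$, (13) gives $|(\lambda-\bar\lambda)(X_t)|\le\Xi_t$.

All errors are at most $2L$, because of the truncation. In the remaining cells, every $X_t$ lies outside $\mathcal X$. Therefore
$$e_n^2\le C\big(h_n^{2s}+m^{-2}+\mathbb E\Xi_1+m^{-\kappa}+\mathbb P(\Omega^c)\big)\le Ch_n^{2s}.\qquad□$$
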